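\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{{\rm E}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\clip}{{\rm clip}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bI}{{\bf I}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}

\begin{document}

\title{The Minimax Tracking Error of Error-Driven Variable Step-Size Algorithms with Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many variable step-size least-mean-squares (LMS) algorithms set the step-size from the error signal alone. This work finds, up to constant factors, the smallest worst-case tracking error that any such algorithm can have. The data are real and Gaussian, and the noise is independent in time. The regressors are either independent or taken from a delay line whose input is a moving average with positive spectral density. The unknown system is bounded and changes at a small fraction $\varepsilon$ of the time instants. With known, constant noise power the optimal long-run error has order $\varepsilon^{2/3}$, and a scalar step-size recursion attains it. If the noise power may vary in a fixed interval, however short, the order becomes $\varepsilon^{1/2}$ for independent regressors and for white input, and error feedback gains at most a constant factor. For every colored moving-average input the order remains $\varepsilon^{2/3}$, so the independence assumption gives the wrong exponent. For independent regressors, $\varepsilon^{2/3}$ is also the limit for matrix gains computed from the errors and the regressor outer products, a class that includes recursive least squares with error-driven forgetting. Under a total variation budget, $4/7$ replaces $2/3$ throughout.
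\end{abstract}

\textbf{\emph{Index Terms }}-- Variable step-size, least-mean-square algorithms, tracking, minimax bounds, independence assumption

\section{Introduction}

A variable step-size (VSS) is meant to give the LMS algorithm \cite{sayed} a low error while the unknown system is at rest and a fast response when it moves. Many strategies pursue this aim by watching the error signal \cite{kj}--\cite{sp}. The same principle is used in normalized algorithms \cite{sm}, \cite{np} and in recursive least squares (RLS) with a variable forgetting factor \cite{vff}. Bin Saeed \cite{source} proposed a single mean-square analysis for present and future VSS strategies and applied it to those of \cite{kj}--\cite{sp}. That analysis evaluates a given strategy on a fixed system and treats the step-size as independent of the data. The effect of regressor dependence on step-size design is examined in \cite{lara}. These analyses leave open how much the best possible strategy can gain.

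Tracking limits are known for learners with full access to the data \cite{hs}--\cite{giz}. For squared loss and bounded data, the cost of a change is only polylogarithmic \cite{hs}. If the total variation per sample is $\varepsilon$, the optimal average excess loss is $\varepsilon^{2/3}$ up to logarithms \cite{bw19}, \cite{bw21}, while linear forecasters cannot improve on $\varepsilon^{1/2}$ \cite{bw19}. An error-driven VSS algorithm is nonlinear, but its step-size is computed from only part of the data, so neither rate describes it.

This work determines the rate for error-driven algorithms. The data are Gaussian, with independent regressors or a delay line fed by a moving average of positive spectral density. When the noise power is known, the exponent is $2/3$ for a budget on the number of changes and $4/7$ for a budget on total variation. When the noise power varies in an unknown way, these exponents survive on a delay line with colored input, but fall to $1/2$ for white input and for independent regressors. The lower bounds allow the gain to be any function of the present and past errors, and they do not assume that it is independent of the data. The upper bounds use explicit LMS algorithms. Limits of this kind do not appear to have been published before.

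Several ingredients have earlier sources. Random block constructions are standard for variation budgets \cite{bgz}. The difficulty of detecting a parameter that enters only through its square is familiar from mixture models \cite{chen}. The step-size recursion below is related to the cumulative sum test \cite{page}. Its three test statistics follow three existing ideas: comparison with the noise power \cite{nc}, correlation of error power with signal power \cite{valin}, and error autocorrelation \cite{am}.

Section II gives the model and defines the classes of algorithms. Section III states and proves the results. Section IV discusses their consequences and their scope, and Section V concludes.

\section{System Model}

All quantities are real. The unknown system $\bw_o(i)$ is $M\times1$, the regressor $\bu(i)$ is $1\times M$, and
\begin{equation}
d(i)=\bu(i)\bw_o(i)+v(i),\qquad 0\le i<T.
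\end{equation}
The noise samples $v(i)\sim N(0,\sigma^2(i))$ are independent of each other and of the regressors. The regressors are zero-mean Gaussian with $\bR=\E[\bu^T(i)\bu(i)]$. For a fixed $\lambda\in(0,1]$ they follow one of two models.

\emph{Model I (independent).} The $\bu(i)$ are i.i.d., and $\lambda\bI\preceq\bR\preceq\bI$.

\emph{Model D (delay line).} Here $\bu(i)=[s(i),\dots,s(i-M+1)]$, where $s$ is a stationary Gaussian moving average of exact order $n$, with spectral density $S(\omega)\in[\lambda,1]$. The input is \emph{white} if $n=0$ and \emph{colored} if $n\ge1$. Again $\lambda\bI\preceq\bR\preceq\bI$.

Put $m=1$ in Model I and $m=M+n$ in Model D. The regressors up to time $i$ are then independent of those from time $i+m$ onward.

Fix $B>0$, $p\in[0,1]$ and $\eta\in[0,1]$. An \emph{environment} is a pair of deterministic sequences that satisfy
\begin{equation}\label{env}
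\|\bw_o(i)\|\le B,\qquad \sum_{i=1}^{T-1}\|\bw_o(i)-\bw_o(i-1)\|^p\le\varepsilon T,\qquad 1\le\sigma^2(i)\le1+\eta,
\end{equation}
where $0^0=0$. Thus $p=0$ limits the number of changes, $p=1$ limits the total variation, and $\eta=0$ means that the noise power is known.

The algorithms start from $\bw(0)={\bf 0}$ and have the form
\begin{equation}\label{alg}
\bw(i+1)=\bw(i)+g(i)\bu^T(i),\qquad e(i)=d(i)-\bu(i)\bw(i).
\end{equation}
They may use an independent random seed, the input law, and all parameters in (\ref{env}). Two classes are considered.

\emph{Class $\cE$ (error-driven).} The gain $g(i)$ is any measurable scalar function of $e(0),\dots,e(i)$. The choice $g(i)=\mu(i)e(i)$ covers all five strategies studied in \cite{source}. Error nonlinearities are covered as well.

\emph{Class $\cS$ (sign-blind).} The gain $g(i)$ is any measurable $M\times M$ matrix function of $e(l)$ and $\bu^T(l)\bu(l)$, $l\le i$. It therefore sees each regressor up to its sign. This class contains $\cE$ and the algorithms of \cite{sm}--\cite{vff}.

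Let $\bx(i)=\bw_o(i)-\bw(i)$ be the weight error, and put
\[
J(i)=\|\bx(i)\|^2+(\bu(i)\bx(i))^2 .
\]
The mean of $J(i)$ is the sum of the mean-square deviation (MSD) and the excess mean-square error (EMSE). In Model I each of the two is at least $\lambda/2$ times their sum. The objective is to find
\begin{equation}
\cJ_{\mathcal A}=\inf_{\text{algorithms in }\mathcal A}\ \sup_{\text{environments}}\ \frac1T\sum_{i<T}\E[J(i)],\qquad \mathcal A\in\{\cE,\cS\}.
\end{equation}
The notation $\cJ\asymp f(\varepsilon)$ means that, for some $c,C>0$ and all sufficiently small $\varepsilon$,
\[
cf(\varepsilon)\le\liminf_{T\to\infty}\cJ\le\limsup_{T\to\infty}\cJ\le Cf(\varepsilon).
\]
Unless stated otherwise, constants may depend on $M,B,p,\eta$ and the input law, and $c,C$ may change from line to line.

\section{Proposed Analysis}

\subsection{Main Results}

Put $\alpha=4/(6+p)$, so that $\alpha=2/3$ for $p=0$ and $\alpha=4/7$ for $p=1$.

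\begin{theorem}[Known noise power]\label{t1}
Let $\eta=0$. In Models I and D, $\cJ_\cE\asymp\varepsilon^\alpha$. In Model I, more precisely,
\[
\cJ_\cE\asymp M^{1-\alpha}\varepsilon^\alpha,
\]
where $c$ and $C$ depend only on $\lambda$ and $B$. The range of $\varepsilon$ may depend on $M$.
\end{theorem}

\begin{theorem}[Uncertain noise power]\label{t2}
Let $0<\eta\le1$. Then $\cJ_\cE\asymp\varepsilon^{1/2}$ in Model I and in Model D with white input. In Model D with colored input, $\cJ_\cE\asymp\varepsilon^\alpha$.
\end{theorem}

\begin{theorem}[Matrix gains]\label{t3}
In Model I, $\cJ_\cS\asymp\varepsilon^\alpha$ for every $\eta\in[0,1]$. This order is attained by LMS with a scalar step-size computed from the errors and the regressor norms.
\end{theorem}

\subsection{Lower-Bound Analysis}

Increasing $\eta$ only adds environments, so two cases suffice.
\begin{itemize}
\item \emph{Case K:} $\eta=0$, with class $\cE$ in either model or class $\cS$ in Model I.
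\item \emph{Case U:} $\eta>0$, with class $\cE$ in Model I or in Model D with white input.
\end{itemize}
Let $\nu=M$ in Case K for class $\cE$ in Model I, and let $\nu=1$ otherwise. Let $\kappa\in(0,1)$ be a small constant, chosen before $\varepsilon$. Constants denoted by $C$ do not depend on $\kappa$. Put
\begin{equation}
\text{Case K: }\ \ell=\lceil(\nu/\varepsilon)^{\alpha/2}\rceil,\ \ \delta^2=\kappa/\ell;\qquad\quad
\text{Case U: }\ \ell=\lceil\varepsilon^{-1/4}\rceil,\ \ \delta^2=\kappa .
\end{equation}
Let $L=\ell^2$ and $\rho=\varepsilon\delta^{-p}/200$. In both cases
\begin{equation}\label{scal}
\rho\delta^2L\ge\frac{\kappa\nu}{200L},\qquad\text{and}\qquad \rho L\to0,\quad \delta^2L\to\infty\quad\text{as }\varepsilon\to0 .
\end{equation}
It may therefore be assumed that $\delta\le B$, $\rho\le1/(8L)$ and $\kappa\nu/L\le\delta^2/16$. All the lower bounds follow once the average error is shown to be at least $c\nu/L$.

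\subsubsection{A random environment}
Each time $t\ge1$ independently receives mark 0 with probability $1/(8L)$, mark 1 with probability $\rho$, and otherwise no mark. Let $\boldsymbol\theta$ be the last coordinate vector. The system starts at ${\bf 0}$ and switches between ${\bf 0}$ and $\delta\boldsymbol\theta$ at each mark 1, until $\lfloor\varepsilon T\delta^{-p}\rfloor$ switches have been used. By Markov's inequality, for large $T$ this budget is exhausted with probability at most $0.01$.

In Case K, $\sigma^2(i)=1$. In Case U, a new Gaussian random walk $\beta_0,\beta_1,\dots$ starts at time 0 and at every mark of either type. It has $\beta_0\sim N(\eta/2,\varsigma^2)$ and increments $N(0,\varsigma^2/\ell)$, where $\varsigma=\eta/100$. Divide the samples from that time on into groups $k=0,1,\dots$ of length $\ell$. In group $k$ the noise power is $1+\clip_{[0,\eta]}(\beta_k)$, where $\clip$ denotes projection onto an interval. Every realization satisfies (\ref{env}), so it suffices to bound the error averaged over this environment.

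Fix an algorithm and a time $1\le t\le T-2L$. The history $H$ consists of the seed and everything generated before $t$. Call $H$ \emph{good} if the budget is not exhausted and
\[
\|\bw_o(t-1)-\bw(t)\|^2\le\kappa\nu/L .
\]
For $j=0,1$, let $P_j$ be the conditional law given mark $j$ at $t$ and no mark in the next $2L-1$ instants. This conditioning does not change the law of $H$. Put $W=\sum_{i=t}^{t+2L-1}J(i)$.

\begin{proposition}\label{block}
There are $\kappa,\gamma>0$ with the following property for all small $\varepsilon$, uniformly in $t$, $T$ and the algorithm. If $H$ is good with probability at least $0.98$, then
\begin{equation}\label{dich}
P_0(W>\gamma\nu)\ge\gamma\qquad\text{or}\qquad P_1(W\ge\delta^2L/4)\ge\gamma .
\end{equation}
In Case K for class $\cE$ in Model I, $\kappa$ and $\gamma$ depend only on $\lambda$.
\end{proposition}

The proposition implies the lower bounds as follows. If its hypothesis fails at $t$, then $\|\bw_o(t-1)-\bw(t)\|^2>\kappa\nu/L$ with probability at least $0.01$. The mark at $t$ is independent of this event, so $\E[J(t)]\ge\kappa\nu/(200L)$. The conditioning events of $P_0$ and $P_1$ have probabilities at least $1/(16L)$ and $\rho/2$. For each configuration of marks, the windows on which these events occur are disjoint. One of the three alternatives holds for at least $(T-2L)/3$ values of $t$. Hence, by (\ref{scal}),
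\[
\sum_{i<T}\E[J(i)]\ge\frac{T-2L}{3}\min\left\{\frac{\kappa\nu}{200L},\ \frac{\gamma^2\nu}{16L},\ \frac{\gamma\rho\delta^2L}{8}\right\}\ge c\,(T-2L)\frac{\nu}{L}.
\]

It remains to prove the proposition. Its hypothesis is assumed from now on, and time is shifted so that $t=0$.

\subsubsection{A reference law}
Condition on $H$, on all regressors and noise powers, and on the errors before time $i$. Under $P_j$, the error $e(i)$ is then $N(\phi_i,\sigma^2(i))$ with $\phi_i=\bu(i)\bx(i)$. Other laws are defined by changing the means $\phi_i$, while the weights are still computed from the errors and regressors by (\ref{alg}). For two such laws, the chain rule for relative entropy gives
\begin{equation}\label{kl}
\KL(P\|P')\le\tfrac12\,\E_P\sum_i(\phi_i-\phi_i')^2 .
\end{equation}
Let $Q$ be the law with $\phi_i=0$. It does not depend on $j$. Under $Q$ the errors of the window are independent of the regressors. Thus, given $H$, an error-driven gain is exactly independent of the regressors, as is postulated in \cite{source}.

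Define the activity $A_l=g(l)^2$ for class $\cE$ and $A_l=\|g(l)\bu^T(l)\|^2$ for class $\cS$. The algorithm is \emph{calm} on the event
\[
\cC=\Big\{\sum_{l<L}A_l\le\kappa/L\Big\}.
\]
This event is determined by the \emph{observation}, which consists of $H$, the first $L$ errors and, for class $\cS$, the first $L$ outer products.

\begin{lemma}[Activity is costly]\label{l1}
Let $0<\gamma<\kappa/2$. For class $\cE$,
\[
P_0(\cC^c,\ W\le\gamma\nu)\le\big(8\gamma/(\lambda\kappa)\big)^{\nu/4}.
\]
For class $\cS$, $P_0(W\le\gamma)^2\le\exp(\gamma)\,\big(1-Q(\cC^c)/12\big)$.
\end{lemma}

\begin{IEEEproof}
Let $\Lambda=dP_0/dQ$ on the window of length $2L$. The variable $\Lambda^2\exp(-\sum_i\phi_i^2/\sigma^2(i))$ is the likelihood ratio for the means $2\phi_i$, so its $Q$-mean is one. By the Cauchy--Schwarz inequality, every event $F\subset\{W\le\gamma\nu\}$ satisfies
\begin{equation}\label{cs}
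P_0(F)^2\le\exp(\gamma\nu)\,Q(F).
\end{equation}
On $F$, the average $\bar\bx$ of $\bx(L),\dots,\bx(2L-1)$ satisfies $\|\bar\bx\|^2\le\gamma\nu/L$. Moreover
\[
\bar\bx=\bx(0)-\sum_{l<2L}\omega_l\,g(l)\bu^T(l),
\]
with deterministic weights $\omega_l$ that equal one for $l<L$.

For class $\cE$, condition under $Q$ on $H$ and the errors, which fixes the gains. On $\cC^c$, the first $\nu$ coordinates of $\bar\bx$ are Gaussian with covariance at least $(\lambda\kappa/L)\bI$. In Model I this is immediate. In Model D, $\nu=1$, and $s$ is distributed as white noise of variance $\lambda$ plus an independent Gaussian process. The future white samples alone supply the stated variance. The unit ball of $\mathbb R^\nu$ has volume at most $(2\pi\exp(1)/\nu)^{\nu/2}$. Multiplying the volume by the maximum of the density gives
\[
Q(\cC^c,\ W\le\gamma\nu)\le\big(\exp(1)\gamma/(\lambda\kappa)\big)^{\nu/2}.
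\]
Now use (\ref{cs}) and $\exp(1+2\gamma)<8$.

For class $\cS$, condition also on the outer products. The regressors then carry independent uniform signs. On $\cC^c$, the variable $U=\|\bar\bx\|^2$ has conditional moments $\E U>\kappa/L$ and $\E U^2\le3(\E U)^2$. By the Paley--Zygmund inequality, $U>\kappa/(2L)$ with conditional probability at least $1/12$. Apply (\ref{cs}) to $F=\{W\le\gamma\}$.
\end{IEEEproof}

\subsubsection{A truncated system}
Let $\tilde g(l)=g(l)$ if $A_0+\dots+A_l\le\kappa/L$, and $\tilde g(l)=0$ otherwise. Put
\[
\tilde\bx(i)=\bx(0)-\sum_{l<i}\tilde g(l)\bu^T(l),
\]
and let $\check\bx(i)$ be its projection onto the ball of radius $2\delta$ about the origin. Let $\tilde P_j$ be the law of the first $L$ samples with means $\phi_i=\bu(i)\check\bx(i)$, where $\bx(0)$ is as under $P_j$. Define
\[
\cG=\Big\{H\text{ is good},\ \ \max_{i<L}\|\tilde\bx(i)-\bx(0)\|\le\delta/4\Big\}.
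\]
Drive the true and the truncated system with the same regressors and noise. If $\cG$ occurs in the truncated system, the projection is inactive. The two error sequences then agree up to and including the first instant at which a gain is truncated. Therefore
\begin{equation}\label{couple}
P_j(\cC^c)\ge\tilde P_j(\cC^c\cap\cG),\qquad P_j(\cC\cap\cG)\ge\tilde P_j(\cC\cap\cG).
\end{equation}

\begin{lemma}[A calm filter moves little]\label{l2}
If $\kappa$ and then $\varepsilon$ are small enough, $\tilde P_j(\cG)\ge0.95$ for $j=0,1$.
\end{lemma}

\begin{IEEEproof}
Let $F$ be the event that the maximum in $\cG$ exceeds $\delta/4$. Split $\sum_l\tilde g(l)\bu^T(l)$ into $2m$ pieces: the $m$ single terms with $l<m$, and the $m$ residue classes modulo $m$ of the other terms. Under $Q$, given the observation, each residue class is a sum of independent Gaussian vectors, or of fixed vectors with independent signs. It is sub-Gaussian with variance proxy $\kappa/L$ in every direction. Each single term has squared norm at most $(\kappa/L)\|\bu(l)\|^2$ for class $\cE$, and at most $\kappa/L$ for class $\cS$. Hence every piece ${\bf Y}$ satisfies
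\[
\E_Q\exp\big(L\|{\bf Y}\|^2/(4\kappa)\big)\le2^{M/2}.
\]
Doob's inequality at level $\delta/(8m)$ gives
\[
Q(F)\le2m\,2^{M/2}\exp\big(-\delta^2L/(256m^2\kappa)\big).
\]
By (\ref{kl}), $\KL(\tilde P_j\|Q)\le2M'\delta^2L$. Here $M'=M$ in Model D, and $M'=1$ in Model I, where $\bu(i)$ is independent of $\check\bx(i)$. The data processing inequality and (\ref{scal}) now give
\[
\tilde P_j(F)\le\frac{\KL(\tilde P_j\|Q)+\log2}{\log(1/Q(F))}\le512m^2M'\kappa+o(1)\qquad(\varepsilon\to0).
\]
This is below $0.03$ for small $\kappa$, and $H$ is good with probability at least $0.98$.
\end{IEEEproof}

\begin{lemma}[A calm filter cannot see the change]\label{l3}
If $\kappa$ and then $\varepsilon$ are small enough, the laws of the observation under $\tilde P_j$ and $Q$ are within total variation distance $0.1$, for $j=0,1$.
\end{lemma}

\begin{IEEEproof}
Relative entropies are converted to total variation by Pinsker's inequality. In the chain rule, the first law may be conditioned on more than the observed past, since by convexity this can only increase the bound.

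\emph{(a) Case K, Model I.} Given the whole past and $\bu^T(i)\bu(i)$, the error $e(i)$ is an equal mixture of $N(\phi_i,1)$ and $N(-\phi_i,1)$. Its $\chi^2$-divergence from $N(0,1)$ is $\cosh(\phi_i^2)-1$. Its relative entropy is therefore at most $\log\cosh(\phi_i^2)\le\phi_i^4/2$. Since $\E\phi_i^4\le48\delta^4$, the total is at most $24L\delta^4=24\kappa^2$.

The remaining cases concern class $\cE$ and share one estimate. Divide the first $L$ samples into $\ell$ groups of length $\ell$. For group $k$ put
\[
N_k=\sum_{i\in\text{group }k}\|\bu(i)\|^2,\qquad \Gamma_k=\sum_{i\in\text{group }k}\tilde g(i)^2,\qquad \hat\bx_k=\check\bx(k\ell),
\]
and let $N=\max_kN_k$. Each $N_k$ has mean at most $M\ell$ and variance at most $C\ell$, so $\E N^2\le2(M\ell)^2+2\sum_k{\rm Var}(N_k)\le CL$. Projection does not increase distances, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{move}
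\|\check\bx(i)-\hat\bx_k\|^2\le N\Gamma_k\quad\text{for }k\ell\le i\le(k+1)\ell,\qquad \sum_k\Gamma_k\le\kappa/L .
\end{equation}
Consequently
\begin{equation}\label{freeze}
\E\sum_k\sum_{i\in\text{group }k}\big(\bu(i)(\check\bx(i)-\hat\bx_k)\big)^2\le\frac\kappa L\,\E N^2\le C\kappa .
\end{equation}

\emph{(b) Case K, Model D.} Let $P'$ have mean zero on the first $m$ samples of each group, and mean $\bu(i)\hat\bx_k$ on the rest of group $k$. By (\ref{kl}) and (\ref{freeze}),
\[
\KL(\tilde P_j\|P')\le C\kappa+2mM\ell\delta^2\le C\kappa .
\]
Under $P'$, given everything before a group, its errors are $N({\bf 0},\bI+{\bf K})$. The matrix ${\bf K}$ is positive semidefinite. It has fewer than $2m$ nonzero entries in each row, each of modulus at most $4\delta^2$. The relative entropy of this law from $N({\bf 0},\bI)$ is at most $\|{\bf K}\|_F^2/4\le8m\ell\delta^4$. The sum over the groups is at most $8m\kappa^2$.

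\emph{(c) Case U, Model I.} Let $P'$ have mean $\bu(i)\hat\bx_k$ throughout group $k$. Then $\KL(\tilde P_j\|P')\le C\kappa$ by (\ref{freeze}). Put $\zeta_k=\hat\bx_k^T\bR\hat\bx_k\in[0,4\kappa]$, which is determined before group $k$. Under $P'$, given the past and $\beta_k$, the errors of group $k$ are i.i.d.\ centered Gaussian with variance $1+\clip_{[0,\eta]}(\beta_k)+\zeta_k$.

The term $\zeta_k$ is now absorbed into the random walk. Take $16\kappa\le\eta$ and put $\beta_k^*=\beta_k+\zeta_k$. Define $P''$ from $P'$ by changing the noise power of group $k$ to $1+\clip_{[0,\eta]}(\beta_k^*)-\zeta_k>0$. Nothing changes if all the $\beta_k$ lie in $[\eta/4,3\eta/4]$. By Kolmogorov's inequality this fails with probability at most $32\varsigma^2/\eta^2<0.01$.

Under $P''$, the errors of group $k$ have conditional variance $1+\clip_{[0,\eta]}(\beta_k^*)$. Thus $(H,\beta^*,e)$ under $P''$ is generated like $(H,\beta,e)$ under $Q$, except for predictable shifts in the steps of the walk. The relative entropy between the two is at most
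\[
\frac1{2\varsigma^2}\,\E\Big[\zeta_0^2+\ell\sum_{k=1}^{\ell-1}(\zeta_k-\zeta_{k-1})^2\Big]
\le\frac1{2\varsigma^2}\Big(16\kappa^2+16\delta^2\,\frac{\ell\kappa}{L}\,\E N\Big)\le C\kappa^2 .
\]
Here (\ref{move}) and $|\zeta_k-\zeta_{k-1}|\le4\delta\|\hat\bx_k-\hat\bx_{k-1}\|$ were used.

\emph{(d) Case U, white delay line.} This case uses the fact that the change occurs in the oldest tap. Put $s^\circ(i)=s(i-M+1)$ for $i\ge M-1$. For $i<M-1$, let $s^\circ(i)$ be new independent copies of $s(0)$, adjoined to all the laws. The $s^\circ(i)$ are i.i.d.\ and independent of $H$. Let $P^\circ$ have the means
\[
\phi_i^\circ=s^\circ(i)\,x^\circ(i),\qquad x^\circ(i)=\clip_{[-2\delta,2\delta]}(\tilde x_M(i)).
\]
Let $\tilde\bx'(i)$ consist of the first $M-1$ coordinates of $\tilde\bx(i)$. Since $x^\circ(i)\boldsymbol\theta$ is the projection of $\tilde x_M(i)\boldsymbol\theta$ onto the ball,
\[
\|\check\bx(i)-x^\circ(i)\boldsymbol\theta\|\le\|\tilde\bx'(i)\| .
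\]
Under $P^\circ$, a gain $\tilde g(l)$ with $l\ge M$ involves no input sample later than $s(l-M+1)$. For each coordinate $r<M$, the sum $\sum_{M\le l<i}\tilde g(l)s(l-r+1)$ is therefore a martingale. Its increments are conditionally Gaussian with total variance at most $\kappa/L$, so its fourth moment is at most $C(\kappa/L)^2$. The terms with $l<M$ obey the same bound, because $\tilde g(l)^2\le\kappa/L$. On good histories $\|\tilde\bx'(0)\|^2\le\kappa/L$. It follows that
\[
\E_{P^\circ}\big[\|\bu(i)\|^2\,\|\tilde\bx'(i)\|^2\,;\ H\text{ good}\big]\le C\kappa/L .
\]
Apply (\ref{kl}) conditionally on $H$, with $P^\circ$ as the first law. The first $M-1$ samples contribute at most $C\delta^2=C\kappa$ on average. Hence $P^\circ$ and $\tilde P_j$ are within total variation distance $0.02+C\sqrt\kappa$.

Under $P^\circ$, take the past to consist of $H$ and the earlier errors, noise powers and samples $s^\circ$. Then $x^\circ(i)$ is determined by the past, and $s^\circ(i),s^\circ(i+1),\dots$ are independent of it. Also $|x^\circ(i)|\le2\delta$. The bounds (\ref{move}) and (\ref{freeze}) hold for $(s^\circ,x^\circ)$ once the terms $s^\circ(i)^2$ are added to $N_k$. These are the only properties used in (c), which now applies to $P^\circ$.

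In every case the total distance is at most $0.03+C\sqrt\kappa$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{block}]
Suppose that $Q(\cC)\ge1/2$. Lemmas \ref{l2} and \ref{l3} and (\ref{couple}) give $P_1(\cC\cap\cG)\ge0.35$. On this event $\|\bx(0)\|\ge3\delta/4$, so $\|\bx(i)\|\ge\delta/2$ for all $i<L$. This is the second alternative in (\ref{dich}).

Suppose that $Q(\cC)<1/2$. For class $\cE$, the same results give $P_0(\cC^c)\ge0.35$. Lemma \ref{l1} with $\gamma=10^{-5}\lambda\kappa$ then gives $P_0(W>\gamma\nu)\ge0.25$. For class $\cS$, Lemma \ref{l1} gives $P_0(W\le\gamma)\le(23\exp(\gamma)/24)^{1/2}\le1-\gamma$ for small $\gamma$. In Case K with Model I, the conditions on $\kappa$ in Lemmas \ref{l2} and \ref{l3} are numerical, which proves the last assertion.
\end{IEEEproof}

\subsection{Upper-Bound Analysis}

Time is divided into frames, of length 1 in Model I and of length $2m$ in Model D. The weights are updated only at the last sample of a frame, by
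\[
\bw_{k+1}=\bw_k+\mu_k\,e\,\bu^T .
\]
In Model I this is ordinary VSS LMS. In both models, the last $m$ regressors of a frame are independent of the data before it. The step-size is generated by
\begin{equation}\label{rule}
\mu_k=\frac{a}{z_k^2+b^2},\qquad z_{k+1}=\clip_{[0,Z]}\Big(z_k+\frac5{z_k+b}-\xi_k\Big),\qquad z_0=Z=(M/\varepsilon)^{\alpha/2},
\end{equation}
where $\xi_k\in[-1,1]$ is a statistic computed from frame $k$.

Let $\bx_k$ be the weight error at the last sample of frame $k$, and put $y_k=\|\bx_k\|^2$. Let $D_k$ be the part of the sum in (\ref{env}) that belongs to frame $k$. Since $p\le1$, any displacement $\boldsymbol\Delta$ of the system between the last sample of frame $k-1$ and the last sample of frame $k$ satisfies
\begin{equation}\label{disp}
\|\boldsymbol\Delta\|^p\le D_k,\qquad\|\boldsymbol\Delta\|\le2B .
\end{equation}
Let $\bar\xi_k$ be the mean of $\xi_k$ given the data before frame $k$. The statistic must satisfy, for some $c_0,C_0>0$ and $y_*\ge0$,
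\begin{equation}\label{stat}
c_0\,y_k\exp(-C_0y_k)-C_0D_k{\bf 1}\{y_k\le y_*\}\ \le\ \bar\xi_k\ \le\ C_0(y_k+D_k).
\end{equation}

\begin{proposition}\label{up}
Under (\ref{stat}), there are $a$ and $b$, independent of $\varepsilon$, for which the worst-case long-run average of $\E[J(i)]$ under (\ref{rule}) is at most $CM^{1-\alpha}\varepsilon^\alpha$ for all small $\varepsilon$. In Model I, $C$ depends only on $\lambda,B,c_0,C_0,y_*$.
\end{proposition}

\begin{IEEEproof}
Put $B'=B/\lambda+\sqrt{y_*}+1$, $Y=(B'+B+1)^2$ and $h(\bw)=(\|\bw\|-B')_+^2$. Then
\begin{equation}\label{hy}
h>0\ \Rightarrow\ y>y_*,\qquad\qquad y>Y\ \Rightarrow\ y\le Yh .
\end{equation}
Let $c_1=c_0\exp(-C_0Y)$ and choose
\[
a=\max\{8/\lambda,\ 6/c_1\},\qquad K_1=78a(1+6Y),\qquad K_2=2a(K_1+1).
\]
Choose $b\ge6$ so that $K_1Ma/b^2\le1/8$ and $K_2MC_0/b\le1/8$. Take $\varepsilon$ so small that $Z\ge b^4$.

In Steps 1--3 the frame index is dropped, and expectations are conditional on the data before the frame. The symbol $\mathcal D$ denotes the expected change over one update, with $\bw_o$ held fixed. Put
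\[
q(z)=z^2+b^2,\qquad \hat z=\Big(z+\frac5{z+b}-\xi\Big)_+,\qquad \chi=C_0D\,{\bf 1}\{y\le y_*\}.
\]
The next state is $\min\{\hat z,Z\}$, and $|\hat z-z|\le2$. By (\ref{stat}), $\bar\xi\ge c_1y{\bf 1}\{y\le Y\}-\chi$. Expanding the square gives
\begin{equation}\label{z2}
\E\hat z^2\le z^2+14+2Z\chi .
\end{equation}

\emph{Step 1: the step-size.} The function
\[
G(z)=-\log(z+b)+\frac{z^2}{2Z(Z+b)}
\]
has its minimum over $[0,\infty)$ at $Z$, so clipping at $Z$ does not increase it. Use $-\log(1+r)\le-r+r^2$ for $|r|\le1/2$, together with $\E\hat z-z\ge5/(z+b)-\bar\xi$ and (\ref{z2}). This gives
\begin{equation}\label{dG}
\mathcal DG\le-\frac1{(z+b)^2}+\frac{\bar\xi}{z+b}+\frac7{Z^2}+\frac\chi Z
\le-\frac\mu{2a}+\frac{C_0(y+2D)}b+\frac7{Z^2}.
\end{equation}

\emph{Step 2: weighted distances.} Let $f$ be either $y$ or $h$. It is the squared distance from $\bw$ to a convex set, namely $\{\bw_o\}$ or the ball of radius $B'$. Let ${\bf n}$ be $\bw$ minus its projection onto that set, and let ${\bf d}=\mu e\bu^T$ be the update. Then $f=\|{\bf n}\|^2$, and the new value of $f$ is at most $\|{\bf n}+{\bf d}\|^2$. In both cases ${\bf n}^T\bR\bx\le-\lambda f$. For $h$, this holds because $\bw^T\bR\bx/\|\bw\|\le B-\lambda\|\bw\|$ and $B'\ge B/\lambda$. Gaussian moments and $\sigma^2\le2$ give
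\begin{equation}\label{mom}
\E[{\bf n}^T{\bf d}]\le-\lambda\mu f,\qquad \E|{\bf n}^T{\bf d}|\le\mu\sqrt{f(2+y)},\qquad \E\|{\bf d}\|^2\le3M\mu^2(1+y).
\end{equation}
Also $|q(\hat z)-q(z)|\le6\sqrt{q(z)}$, $q(\hat z)\le2q(z)$ and $\mu q(z)=a$. Therefore
\begin{align}
\mathcal D(qf)&\le(14+2Z\chi-2\lambda a)f+12\sqrt{a\mu f(2+y)}+6aM\mu(1+y)\nonumber\\
&\le-f+78aM\mu(1+y)+2C_0y_*ZD .\label{dqf}
\end{align}
The last line bounds the square-root term by $f+36a\mu(2+y)$. It also uses $\chi h=0$ and $\chi y\le C_0y_*D$.

\emph{Step 3: a capped potential.} A change of the system can raise $qy$ by an amount of order $Z^2$, which is too much. It is therefore replaced by
\[
V=\min\{q(z)y,\ az+2b^2y\}.
\]
If the first term attains the minimum, (\ref{dqf}) bounds $\mathcal DV$. Otherwise $(z^2-b^2)y>az$, so $z>b$ and $y>a/z$. Clipping at zero is then inactive, and
\[
\mathcal DV\le a\Big(\frac5{z+b}-\bar\xi\Big)+6b^2M\mu^2(1+y)
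\le5y-6y{\bf 1}\{y\le Y\}+a\chi+6aM\mu(1+y).
\]
By (\ref{hy}), in both cases
\[
\mathcal DV\le-y+6Yh+78aM\mu(1+y)+CZD .
\]
Put $\Phi=V+6Yqh+K_2MG$. Adding the last bound to (\ref{dG}) and (\ref{dqf}) with these weights, and using the choice of $b$, gives
\begin{equation}\label{dPhi}
\mathcal D\Phi\le-\tfrac34y-M\mu+7K_2M/Z^2+CZD .
\end{equation}

\emph{Step 4: changes of the system.} Only $V$ depends on $\bw_o$, and
\[
V=\min\{q,2b^2\}\,y+\min\{(z^2-b^2)_+\,y,\ az\}.
\]
Let $\bw_o$ move by $\boldsymbol\Delta$ to its value at the end of frame $k+1$. The first term increases by at most
\[
4b^2\sqrt{y_{k+1}}\,\|\boldsymbol\Delta\|\le y_{k+1}/4+16b^4\|\boldsymbol\Delta\|^2 .
\]
The second term lies in $[0,aZ]$ and is $2\sqrt aZ^{3/2}$-Lipschitz in $\sqrt y$. Since $a\ge4$, it increases by at most
\[
aZ\min\{1,\sqrt Z\|\boldsymbol\Delta\|\}\le aZ^{1+p/2}\|\boldsymbol\Delta\|^p .
\]
Add these bounds to (\ref{dPhi}) and sum over the frames, holding the environment constant after time $T-1$. No change has to be counted after the last frame. The potential is bounded below, and its initial value is bounded uniformly over the environments. By (\ref{disp}) and $\sum_kD_k\le\varepsilon T$,
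\begin{equation}\label{sum}
\frac1T\sum_k\E\big[\tfrac12y_k+M\mu_k\big]\le C\big(MZ^{-2}+\varepsilon Z^{1+p/2}\big)+O(1/T).
\end{equation}
Both terms in the parentheses equal $M^{1-\alpha}\varepsilon^\alpha$.

\emph{Step 5: from frames to samples.} In Model I, $\E[J(i)]\le2\E y_i$. In Model D, for $i$ in frame $k\ge1$, write
\[
\bx(i)=(\bw_o(i)-\bw_{k-1})-(\bw_k-\bw_{k-1}).
\]
The first vector is independent of $\bu(i)$ and has squared norm at most $2y_{k-1}+CD_k$. The second is one LMS update. Conditioning on the data before frame $k-1$ and using Gaussian moments gives
\begin{equation}\label{samples}
\E[J(i)]\le C\,\E\big[y_{k-1}+\mu_{k-1}^2(1+y_{k-1})\big]+CD_k .
\end{equation}
Since $\mu_k\le1$, the result follows from (\ref{sum}).
\end{IEEEproof}

The upper bound $C\varepsilon^{1/2}$ in Theorem \ref{t2} needs no feedback. Use the same frames with the constant step-size $\mu=\sqrt\varepsilon$, and define $h$ and $Y$ with $y_*=0$. By (\ref{hy}) and (\ref{mom}),
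\[
\E h_{k+1}\le(1-2\lambda\mu)\E h_k+3M\mu^2(1+Y+Y\E h_k).
\]
For small $\mu$, induction gives $\E h_k\le1$, and hence $\E y_k\le2Y$. Then (\ref{disp}) and (\ref{mom}) give
\[
\E y_{k+1}\le(1-2\lambda\mu)\E y_k+C\mu^2+CD_{k+1}.
\]
Summation and Step 5 bound the long-run average error by $C(\mu+\varepsilon/\mu)=2C\sqrt\varepsilon$.

\subsection{Step-Size Statistics}

The analysis above holds for any statistic that satisfies (\ref{stat}). Table \ref{tab1} lists the three that are needed. In it, $e$ and $\bu$ refer to the last sample of a frame, and $e_1,\dots,e_m$ are the last $m$ errors of the frame. Each statistic lies in $[-1,1]$. Put $\zeta=\bx^T\bR\bx\in[\lambda y,y]$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|l|}\hline
\textbf{Statistic}&\textbf{Setting}&\textbf{Definition of $\xi$}\\\hline
Power&Either model, $\eta=0$&$\frac12[\exp(-1/2)-\cos e]$\\\hline
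Energy&Model I, any $\eta$&$[\exp(-\|\bu\|^2/2)-\det(\bI+\bR)^{-1/2}]\cos e$\\\hline
Correlation&Colored Model D, any $\eta$&$\frac12[\prod_{j}\cos(\tau_je_j)-\cos(\sum_{j}\tau_je_j)]$\\\hline
\end{tabular}
\caption{Statistics for the step-size recursion (\ref{rule}).}
\label{tab1}
\end{table}

\emph{Power statistic.} Here $\bar\xi=\frac12\exp(-1/2)(1-\exp(-\zeta/2))$. Thus (\ref{stat}) holds with $y_*=0$ and with constants that depend only on $\lambda$. This completes the proof of Theorem \ref{t1}.

\emph{Energy statistic.} Put $\zeta'=\bx^T\bR(\bI+\bR)^{-1}\bx$. A Gaussian integral gives
\[
\bar\xi=\exp(-\sigma^2/2)\det(\bI+\bR)^{-1/2}\big[\exp(-\zeta'/2)-\exp(-\zeta/2)\big].
\]
Since $\lambda^2y/2\le\zeta-\zeta'\le y$, condition (\ref{stat}) holds uniformly for $\sigma^2\in[1,2]$. This completes the proof of Theorem \ref{t3}.

\emph{Correlation statistic.} The coefficients $\tau_j$ come from the following lemma. Let $r_l(\bx)$ be the autocovariance at lag $l$ of the process $\bu(i)\bx$.

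\begin{lemma}\label{l4}
In Model D with colored input, there are real $\tau_1,\dots,\tau_m$ and $c_2>0$ such that
\[
\sum_{j\ne j'}\tau_j\tau_{j'}\,r_{|j-j'|}(\bx)\ge2c_2\|\bx\|^2\qquad\text{for all }\bx\in\mathbb R^M .
\]
\end{lemma}

\begin{IEEEproof}
Let $X(\omega)$ be the frequency response of $\bx$. The $r_l(\bx)$ are the Fourier coefficients of $|X|^2S$. By the Fej\'er--Riesz theorem, the functions $|X|^2$ with $\|\bx\|=1$ are exactly the nonnegative cosine polynomials of degree less than $M$ with constant term one. Hence
\[
\{(r_1(\bx),\dots,r_{m-1}(\bx)):\|\bx\|=1\}
\]
is compact and convex. It omits the origin, because the degree of $|X|^2S$ lies between $n\ge1$ and $m-1$. Separation gives numbers $\psi_l$ with $\sum_l\psi_lr_l(\bx)\ge\|\bx\|^2$ for all $\bx$. For small $c_2>0$, the polynomial $1+2c_2\sum_l\psi_l\cos l\omega$ is positive. A second use of the Fej\'er--Riesz theorem gives $\tau$ with $\sum_j\tau_j\tau_{j+l}=c_2\psi_l$ for $1\le l<m$.
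\end{IEEEproof}

Given the data before the frame, $(e_1,\dots,e_m)$ is a centered Gaussian vector. Put
\[
F_0=\sum_j\tau_j^2\,{\rm Var}(e_j),\qquad F_1={\rm Var}\Big(\sum_j\tau_je_j\Big).
\]
The product $\prod_j\cos(\tau_je_j)$ is the average of $\cos(\sum_j\pm\tau_je_j)$ over all choices of signs. The variances of these signed sums have average $F_0$. Convexity of the exponential therefore gives
\[
\bar\xi\ge\tfrac12\big[\exp(-F_0/2)-\exp(-F_1/2)\big]\ge\tfrac14\exp(-F_1/2)(F_1-F_0).
\]
The noise powers cancel in $F_1-F_0$, even if they differ from sample to sample. Let $\Delta\le2B$ be the largest displacement of the system within the frame, so that $\Delta^2\le CD$ by (\ref{disp}). Lemma \ref{l4} gives
\[
F_1-F_0\ge2c_2y-C(\Delta\sqrt y+\Delta^2)\ge c_2y-C_2\Delta^2
\]
for a constant $C_2$. This is at least $c_2y/2$ when $y>y_*=8C_2B^2/c_2$. Together with $0\le F_1\le C(1+y)$, it proves the left inequality in (\ref{stat}). The variances of the signed sums differ from $F_1$ by at most $C(y+\Delta^2)$, which proves the right inequality. This completes the proof of Theorem \ref{t2}.

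\section{Results and Discussion}

Table \ref{tab2} collects the exponents. Each entry is both a lower and an upper bound, with no logarithmic gap.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|}\hline
\textbf{Class}&\textbf{Regressors}&\textbf{Known noise power}&\textbf{Uncertain noise power}\\\hline
$\cE$&Independent&$4/(6+p)$&$1/2$\\\hline
$\cE$&Delay line, white input&$4/(6+p)$&$1/2$\\\hline
$\cE$&Delay line, colored moving average&$4/(6+p)$&$4/(6+p)$\\\hline
$\cS$&Independent&$4/(6+p)$&$4/(6+p)$\\\hline
\end{tabular}
\caption{Exponent of $\varepsilon$ in the minimax tracking error.}
\label{tab2}
\end{table}

The proof explains the value $2/3$ for $p=0$. A filter with error floor $M/L$ needs about $L$ samples to follow a change that it has not detected. A change of squared size $L^{-1/2}$ remains undetected in the errors for that long, and so it costs $\sqrt L$. The rate is the minimum over $L$ of $M/L+\varepsilon\sqrt L$.

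With known noise power, error feedback gives a polynomial gain in Model I. For a deterministic step-size sequence, the weight error is affine in the noise given the regressors. Its mean-square error with noise powers in $[1,2]$ is therefore at most twice its value with unit power. Theorem \ref{t2} then shows that no such sequence improves on $\varepsilon^{1/2}$ even when $\eta=0$, whereas (\ref{rule}) attains $\varepsilon^\alpha$. By Theorem \ref{t3}, replacing LMS by RLS with error-driven forgetting cannot improve the exponent further.

With uncertain noise power, the independence assumption changes the exponent. A delay line with colored moving-average input has optimal order $\varepsilon^\alpha$. Independent regressors with the same matrix $\bR$ have optimal order $\varepsilon^{1/2}$. An analysis that describes the input only through $\bR$, as \cite{source} does, cannot distinguish the two. Theorem \ref{t2} also shows that the error autocorrelation principle of \cite{am} can be made order-optimal for colored moving-average input. For white input, no use of the errors improves the order.

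The lower bounds apply to all five strategies of \cite{source}, however they are tuned. Whether any of them attains $\varepsilon^\alpha$ is not decided here. The bounds do not cover strategies that correlate successive gradients \cite{mx} or compare several filters \cite{comb}. The recursion (\ref{rule}) is tuned using $\varepsilon$, $p$, $B$ and the input law. Its constants were chosen for the proof, and no simulation results are claimed. Complex data, non-Gaussian data and inputs with infinite memory are not treated. Autoregressive inputs of order less than $M$ are a natural next case, since a nonzero weight error can whiten them and Lemma \ref{l4} then fails.

\section{Conclusion}

This work has determined the order of the minimax tracking error of error-driven adaptive filters, for Gaussian regressors that are independent or formed from a moving average with positive spectral density. With known noise power the order is $\varepsilon^{4/(6+p)}$, and one scalar recursion attains it. With uncertain noise power, that order remains attainable from the errors alone on a colored delay line. For white input and for independent regressors, the best order is then $\varepsilon^{1/2}$, which is attained without feedback.

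\end{document}
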